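\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[T1]{fontenc}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\LARGE \bf Social Learning with Faulty Multiview Observations:\\
Optimal Tolerance and Error Probabilities within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiview social learning lets networked agents combine several kinds of signals to identify an unknown state. The rule of Sui et al.\ succeeds when a weighted mean of expected log-likelihood ratios is negative, so a single faulty signal can mislead the whole network. We give a rule for which a trimmed mean takes the place of this mean. Without trimming, their convergence conditions are recovered. With trimming, the agents withstand $q$ arbitrarily corrupted signal streams whenever a fusion center can. For independent streams, the rule can be tuned to match the error probabilities of any centralized rule within a constant factor, simultaneously for all agents, times, states and numbers of faults below one half of the streams. This determines the region of achievable error exponents for heterogeneous views and multiple hypotheses, and the exact order of the minimax error. For a fixed fault budget, the number of scalars in a message depends only on the number of hypotheses.
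\end{abstract}

\section{Introduction}

A network of sensing agents can often identify a state of nature that none of its members can identify alone. In non-Bayesian social learning \cite{jad}, the agents do so by alternating local Bayesian updates with the pooling of their neighbors' opinions. Geometric pooling is particularly well understood and gives exponentially fast convergence \cite{lal,ned}.

Sui, Cao, Vlaski, Guan and Leng \cite{sui} extended geometric pooling to agents that observe $p$ types of signals, or views. With correct likelihoods, their agents learn every globally identifiable state $\theta^*$ \cite[Thm.~1]{sui}. With misleading signals, the condition for learning \cite[Thm.~2]{sui} is
\begin{equation}\label{old}
\sum_{l=1}^p\gamma_l\sum_{i=1}^n\pi_iK_i^l(\theta^*,\theta)<0
\quad\text{for all }\theta\ne\theta^*.
\end{equation}
Here $\gamma_l$ is the weight of view $l$, $\pi_i$ is the centrality of agent $i$, and $K_i^l$ is an expected log-likelihood ratio. One large term can violate \eqref{old}, however many correct signals there are. The related vulnerability of single-view learning is studied in \cite{nte}.

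Two lines of work address such failures. Byzantine-resilient social learning \cite{su,mit} allows agents to falsify their messages, and obtains convergence under redundancy conditions on the graph. We consider faults in the signals only, as \cite{chen} does for estimation, and need no redundancy in the graph. Closer to our results is the work on binary detection at a fusion center. Mo, Hespanha and Sinopoli \cite{mo} showed that the corrupted sensors must be a minority, and considered discarding extreme log-likelihood ratios. Ren, Yan and Mo \cite{rym} found, for identical sensors, the optimal trade-off between the error exponents with and without an attack, and also treated an unknown number of attacked sensors. Ren and Mo \cite{rm} treated the worst-case exponent for heterogeneous sensors. In the absence of faults, Carpentiero, Scala, Matta and Sayed \cite{car} recently went beyond exponents and showed that decentralization in general costs a constant factor in the error probability.

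In this work we prove that, with faults, decentralization still costs no more than a constant factor. We modify the rule of \cite{sui}, which is unavoidable by Example~1, and obtain three results. Theorem~1 extends both convergence conditions of \cite{sui} to every trimming level and shows that the resulting fault tolerance is the best possible. Theorem~2, the main result, is a finite-time comparison with every centralized rule. Theorem~3 deduces all achievable error exponents and the order $t^{-1/2}e^{-tE_q^*}$ of the minimax error. Compared with \cite{rym,rm}, we control the error probability up to a constant instead of a factor $e^{o(t)}$, we obtain the whole trade-off for heterogeneous signals and any finite number of states, and we use no fusion center.

Several ingredients are borrowed. The lower bound uses the imitation attack familiar from \cite{rym,rm}. Combining pairwise tests with offsets is a known device \cite{gjn}. The network computation uses dynamic average consensus \cite{zhu} and a quantile recursion of the kind studied in \cite{lee,yu}; see also \cite{van} for gossip computation of trimmed means. The two estimates that make the combination work are a tracking bound valid for every signal sequence (Lemma~2) and a tail comparison for rate-limited evidence (Lemma~4).

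Section II describes the problem and the rule. Section III contains the assumptions, results and proofs. Section IV works out two examples, and Section V concludes.

\section{Preliminaries and the model}

\subsection{Problem formulation}

There are $n$ agents and a set $\Theta$ of $m\ge2$ states, one of which, $\theta^*$, is true. Agent $i$ gives weight $a_{ij}$ to agent $j$, and $A=(a_{ij})$ is row-stochastic. A \emph{stream} is a pair $v=(i,l)$ of an agent and a view. The set of streams is $\mathcal S$, and $N=np$. At time $t\ge1$ stream $v$ produces a signal $s_{v,t}$, which its agent models by the densities $\ell_v(\cdot|\theta)$. Put
\begin{equation*}
L_{v,t}(\theta',\theta)=\log\frac{\ell_v(s_{v,t}|\theta')}{\ell_v(s_{v,t}|\theta)},
\qquad \Lambda_{v,t}=\sum_{k=1}^tL_{v,k}.
\end{equation*}
If a faulty signal makes the logarithm infinite or undefined, it is replaced by $0$. Let $\mathcal D(\theta,\theta')$ be the set of streams whose model distributions under $\theta$ and $\theta'$ differ. We say that these streams \emph{separate} the two states.

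We distinguish three circumstances. The first two are those of \cite{sui}.

Circumstance 1: Each stream $v$ is i.i.d.\ in time with density $\ell_v(\cdot|\theta^*)$.

Circumstance 2: The streams are i.i.d.\ in time, but their laws need not match the models.

Circumstance 3: There is a fixed unknown set $B\subset\mathcal S$ of \emph{faulty} streams. The other, \emph{healthy}, streams are as in Circumstance 1. The faulty signals are arbitrary. They may depend on $\theta^*$ and on all healthy signals, including future ones.

In Circumstances 1 and 2 we set $B=\emptyset$. All agents execute the prescribed rule.

\subsection{Social learning with trimmed evidence}

Let $\pi$ be the stationary distribution of $A$ (see Assumption~1). Each stream $v=(i,l)$ has a gain $g_v>0$ and a weight $w_v=\pi_ig_v$, with $\sum_vw_v=1$. We write $w(S)=\sum_{v\in S}w_v$. The choice $g_{(i,l)}=\gamma_l$ gives the weights in \eqref{old} and requires no knowledge of the network. The choice $g_{(i,l)}=1/(N\pi_i)$ gives \emph{equal weights}; it is simply $1/p$ if $A$ is doubly stochastic.

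The other parameters are a finite set $\mathcal A\subset[0,1/2)$ of trimming levels, nondecreasing step sizes $0<R_t\le\eta_t$, and real offsets $c_t(\theta,\alpha)$. The basic version has one level and zero offsets. Steps 1 and 2 are run for each ordered pair $(\theta',\theta)$ of distinct states, which we omit from the notation. The variables $y,u,x,z$ start at $0$.

1) Bayesian update with a rate limit. For each of its streams, the agent updates $\Lambda_{v,t}$ and sets
\begin{equation}\label{y}
y_{v,t}=y_{v,t-1}+[\Lambda_{v,t}-y_{v,t-1}]_{R_t},
\end{equation}
where $[\cdot]_R$ is the projection onto $[-R,R]$. A large piece of evidence is thus released gradually, and none is discarded.

2) Information aggregation. For each $\alpha\in\mathcal A$, with $v$ ranging over the streams of agent $i$,
\begin{align*}
u^\alpha_{i,t}&=\sum_ja_{ij}u^\alpha_{j,t-1}\\
&\quad+\eta_t\Big(\sum_vg_v\mathbf 1\{y_{v,t-1}>u^\alpha_{i,t-1}\}-\alpha\Big),\\
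x^\alpha_{i,t}&=\sum_vg_v\Big(\tfrac12y_{v,t}-(y_{v,t}-u^\alpha_{i,t})^+\Big)-\alpha u^\alpha_{i,t},\\
z^\alpha_{i,t}&=\sum_ja_{ij}z^\alpha_{j,t-1}+x^\alpha_{i,t}-x^\alpha_{i,t-1}.
\end{align*}
The variable $u$ is a threshold above which evidence against $\theta$ is distrusted, and $z$ pools the evidence.

3) Belief formation. Agent $i$ computes
\begin{align*}
M_{i,t}(\theta',\theta)&=\min_{\alpha\in\mathcal A}\{Nz^\alpha_{i,t}(\theta',\theta)-c_t(\theta,\alpha)\},\\
\nu_{i,t}(\theta',\theta)&=M_{i,t}(\theta',\theta)-M_{i,t}(\theta,\theta'),\\
X_{i,t}(\theta)&=\sum_{\theta'\ne\theta}e^{\nu_{i,t}(\theta',\theta)},\quad
\rho_{i,t}(\theta)=\frac1{1+X_{i,t}(\theta)},\\
\mu_{i,t}(\theta)&=\rho_{i,t}(\theta)+\frac1m\Big(1-\sum_{\theta'}\rho_{i,t}(\theta')\Big).
\end{align*}

Only $u$ and $z$ are transmitted. A message therefore consists of $2|\mathcal A|m(m-1)$ real numbers.

\section{Assumptions and results}

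We begin with three deterministic lemmas. The network assumption is the one used in \cite{sui}.

\begin{assumption}[Communication network]
The matrix $A$ is irreducible and has a positive diagonal entry.
\end{assumption}

Then $\pi$ is unique and positive, and $A^k\to\mathbf 1\pi$ geometrically. Hence $\kappa=\sum_{k\ge0}\|A^k-\mathbf 1\pi\|_\infty$ is finite.

\begin{lemma}
Let $\xi_0=0$ and $\xi_t=A\xi_{t-1}+e_t$, where $\|e_t\|_\infty\le\epsilon_t$ and $\epsilon_t$ is nondecreasing. Then $|\xi_{i,t}-\pi\xi_t|\le\kappa\epsilon_t$.
\end{lemma}
\begin{proof}
We have $\xi_t-\mathbf 1\pi\xi_t=\sum_{k=0}^{t-1}(A^k-\mathbf 1\pi)e_{t-k}$.
\end{proof}

For $y\in\mathbb R^{\mathcal S}$, let $F_y^{-1}$ be the quantile function of the distribution that puts mass $w_v$ at $y_v$. Define
\begin{align}
G_\alpha(y)&=\tfrac12\sum_vw_vy_v-\int_{1-\alpha}^1F_y^{-1},\nonumber\\
T_{\alpha,\beta}(y)&=G_\alpha(y)-G_\beta(-y)=\int_\beta^{1-\alpha}F_y^{-1}.\label{T}
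\end{align}
Thus $T_{\alpha,\beta}$ is the weighted sum left after removing mass $\alpha$ from the top and mass $\beta$ from the bottom. It is continuous, positively homogeneous, and nondecreasing in each coordinate. Let $\delta$ be the least nonzero value of $|w(S)-\alpha|$ over $S\subseteq\mathcal S$ and $\alpha\in\mathcal A$.

\begin{lemma}
Suppose that Assumption 1 holds and $R_t\le\delta\eta_t$ for $t>t_0$. There is a constant $C_0$, depending only on $A$, the gains and $t_0$, such that for every signal sequence and all $i$, $\alpha\in\mathcal A$ and $t\ge1$,
\begin{equation*}
|z^\alpha_{i,t}-G_\alpha(y_t)|\le C_0\eta_t .
\end{equation*}
\end{lemma}
\begin{proof}
We drop the superscript $\alpha$. As in \cite{ru}, for every real $u$,
\begin{equation}\label{cvar}
\alpha u+\sum_vw_v(y_v-u)^+\ge\int_{1-\alpha}^1F_y^{-1},
\end{equation}
because $\int_0^1(F_y^{-1}-u)^+\ge\int_{1-\alpha}^1(F_y^{-1}-u)$. Equality holds on the nonempty closed interval with endpoints
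\begin{align*}
u^-(y)&=\min\{u:w(\{v:y_v>u\})\le\alpha\},\\
u^+(y)&=\sup\{u:w(\{v:y_v\ge u\})\ge\alpha\}.
\end{align*}
Here $u^+=\infty$ if $\alpha=0$. Each finite endpoint is monotone in $y$ and commutes with the addition of a constant to all coordinates. By \eqref{y}, it moves by at most $R_t$ at time $t$.

Let $\bar g=\max_i\sum_lg_{(i,l)}\ge1$ and $\bar u_t=\pi u_t$. Lemma 1 gives
\begin{equation}\label{udis}
|u_{i,t}-\bar u_t|\le\kappa\bar g\eta_t .
\end{equation}
With $U_t=\{(i,l):y_{(i,l),t}>u_{i,t}\}$, we also have
\begin{equation}\label{ubar}
\bar u_t-\bar u_{t-1}=\eta_t\big(w(U_{t-1})-\alpha\big).
\end{equation}

For $\alpha>0$, put $d_t=\bar u_t-u^+(y_t)$. Then $d_0=0$ and $d_t\le d_{t-1}+2\eta_t$. Suppose that $t>t_0$ and $d_{t-1}>\kappa\bar g\eta_t$. By \eqref{udis}, $\min_iu_{i,t-1}>u^+(y_{t-1})$. Hence $w(U_{t-1})<\alpha$, and so $w(U_{t-1})\le\alpha-\delta$. Now \eqref{ubar} gives
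\begin{equation*}
d_t\le d_{t-1}-\delta\eta_t+R_t\le d_{t-1}.
\end{equation*}
By induction, $d_t\le(\kappa\bar g+2+2t_0)\eta_t$ for all $t\ge1$.

The same bound holds for $u^-(y_t)-\bar u_t$, for every $\alpha\ge0$. Indeed, $\max_iu_{i,t-1}<u^-(y_{t-1})$ forces $w(U_{t-1})\ge\alpha+\delta$, and the induction is identical.

Consequently all $u_{i,t}$ lie within $O(\eta_t)$ of one point at which \eqref{cvar} is an equality for $y_t$. This gives $|\pi x_t-G_\alpha(y_t)|=O(\eta_t)$. By \eqref{udis} and \eqref{ubar}, $|u_{i,t}-u_{i,t-1}|\le(2\kappa\bar g+1)\eta_t$, so $|x_{i,t}-x_{i,t-1}|=O(\eta_t)$. Finally $\pi z_t=\pi x_t$, and Lemma 1 gives $|z_{i,t}-\pi z_t|=O(\eta_t)$. All implied constants depend only on $\kappa$, $\bar g$ and $t_0$.
\end{proof}

\begin{lemma}
The vector $\mu_{i,t}$ is a probability distribution, and
\begin{equation*}
\tfrac14\min\{1,X_{i,t}(\theta)\}\le1-\mu_{i,t}(\theta)\le\min\{1,X_{i,t}(\theta)\}.
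\end{equation*}
\end{lemma}
\begin{proof}
Omit $i,t$ and put $\nu(\theta,\theta)=0$. Since $\nu$ is antisymmetric, the AM--GM inequality gives
\begin{equation*}
\sum_\theta\rho(\theta)=\sum_{\theta,\theta'}\rho(\theta)^2e^{\nu(\theta',\theta)}\ge\Big(\sum_\theta\rho(\theta)\Big)^2 .
\end{equation*}
Thus $\sum_\theta\rho(\theta)\le1$, a known property of reciprocal matrices \cite{stein}, and $\mu$ is a distribution. It follows that $1-\mu(\theta)$ lies between $(1-1/m)(1-\rho(\theta))$ and $1-\rho(\theta)$. Now use $1-\rho=X/(1+X)$.
\end{proof}

We will also use a consequence of \eqref{y}:
\begin{equation}\label{lim}
y_{v,t}\le\max\{\Lambda_{v,t},\,y_{v,t-1}-R_t\}.
\end{equation}
If $R_t=R$ is constant, iteration gives
\begin{equation}\label{ystar}
y_{v,t}\le y^*_{v,t}:=\max_{0\le k\le t}\{\Lambda_{v,k}-R(t-k)\}.
\end{equation}
Reversing the pair of states changes the signs of $\Lambda$ and $y$, so both inequalities also hold for $(-\Lambda,-y)$.

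Almost sure convergence requires two more assumptions.

\begin{assumption}[Signals]
The vectors $(s_{v,t})_{v\notin B}$ are i.i.d.\ in $t$, and their log-likelihood ratios are almost surely finite and integrable.
\end{assumption}

Different streams may be arbitrarily dependent. For $v\notin B$ let $K_v(\theta)=\EE L_{v,1}(\theta,\theta^*)$, which is the quantity $K_i^l(\theta^*,\theta)$ in \eqref{old}.

\begin{assumption}[Step sizes]
We have $\eta_t=o(t)$ and, for all large $t$, $\max_{v\notin B,\theta}|K_v(\theta)|<R_t\le\delta\eta_t$.
\end{assumption}

This holds for suitable constants. It always holds for $R_t=t^{1/3}$ and $\eta_t=t^{2/3}$, so it places no restriction on the model.

\begin{theorem}
Let $\mathcal A=\{\alpha\}$, let the offsets be zero, and let Assumptions 1--3 hold.

a) In Circumstances 1 and 2, put $\tau=\max_{\theta\ne\theta^*}T_{\alpha,\alpha}(K(\theta))$. Almost surely, for all $i$,
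\begin{equation*}
\lim_{t\to\infty}\frac1t\log\big(1-\mu_{i,t}(\theta^*)\big)=N\min\{0,\tau\}.
\end{equation*}
The agents learn $\theta^*$ if $\tau<0$ and fail to do so if $\tau>0$. For $\alpha=0$ and constant step sizes, they also fail if $\tau=0$.

b) In Circumstance 3, suppose that
\begin{equation*}
w(B)\le\alpha<w\big(\mathcal D(\theta,\theta^*)\setminus B\big)\quad\text{for all }\theta\ne\theta^*.
\end{equation*}
Then $\mu_{i,t}(\theta^*)\to1$ exponentially fast, almost surely, for all $i$.

c) If the condition in b) fails for some $\theta^*$ and some $B$ with $w(B)\le\alpha$, then no rule, even a centralized one, learns every state under every fault set of weight at most $\alpha$.
\end{theorem}
\begin{proof}
Fix $\theta\ne\theta^*$ and consider the pair $(\theta,\theta^*)$. For $v\notin B$, the strong law gives $\Lambda_{v,t}-tK_v=o(t)$. Once $R_t>|K_v|$, inequality \eqref{lim} shows that $e_t=y_{v,t}-tK_v$ satisfies
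\begin{equation*}
e_t\le\max\{\Lambda_{v,t}-tK_v,\,e_{t-1}\}.
\end{equation*}
Hence $\limsup e_t/t\le0$. Reversing signs, we get $y_{v,t}/t\to K_v$ almost surely. By Lemma 2 and \eqref{T},
\begin{equation}\label{nu}
\nu_{i,t}(\theta,\theta^*)=NT_{\alpha,\alpha}(y_t)+O(\eta_t).
\end{equation}

a) By \eqref{nu}, $\nu_{i,t}(\theta,\theta^*)/t\to NT_{\alpha,\alpha}(K(\theta))$. Lemma 3 gives the stated limit and settles the cases $\tau\ne0$.

Now let $\alpha=0$, let the step sizes be constant, and let $\sum_vw_vK_v(\theta)=0$. Extend the i.i.d.\ sequence $(L_{v,t})_v$ to all integer times and set
\begin{equation*}
V_t=\max_v\sup_{k\ge0}\big(|L_{v,t-k+1}+\dots+L_{v,t}|-Rk\big).
\end{equation*}
This sequence is stationary, and it is finite because $R>\max_v|K_v|$. By \eqref{ystar}, $|y_{v,t}-\Lambda_{v,t}|\le V_t$.

We use Atkinson's theorem \cite{atk}: for an invertible ergodic probability-preserving map and an integrable function of mean zero, almost every point of a measurable set returns to that set infinitely often at times when the ergodic sum lies in $[-1,1]$. Apply it to the shift and the sets $\{V_0\le j\}$, $j\in\mathbb N$. Almost surely, $V_t$ and $\sum_vw_v\Lambda_{v,t}$ are both bounded along an infinite sequence of times. By \eqref{nu}, so is $\nu_{i,t}(\theta,\theta^*)$, and Lemma 3 excludes learning.

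b) Let $\hat y$ be obtained from $y$ by replacing each faulty coordinate with the largest healthy one. Raising faulty coordinates to that value cannot decrease $T_{\alpha,\alpha}$. Lowering the others to that value leaves the quantile function unchanged on $(0,1-\alpha)$, since $w(B)\le\alpha$. Thus $T_{\alpha,\alpha}(y_t)\le T_{\alpha,\alpha}(\hat y_t)$.

For healthy $v$, $K_v(\theta)=-D_{\rm KL}(\ell_v(\cdot|\theta^*)\|\ell_v(\cdot|\theta))$. Hence $\hat y_t/t$ tends to a vector $\hat K\le0$ that is negative on a set of weight greater than $\alpha$. So $T_{\alpha,\alpha}(\hat K)<0$, and the claim follows from \eqref{nu} and Lemma 3.

c) For some $\theta\ne\theta^*$, the set $B'=\mathcal D(\theta,\theta^*)\setminus B$ has weight at most $\alpha$. Take independent streams. In one scenario $\theta^*$ is true and the streams in $B$ draw from $\ell_v(\cdot|\theta)$. In another, $\theta$ is true and the streams in $B'$ draw from $\ell_v(\cdot|\theta^*)$. The signals have the same law in both, so no rule learns in both.
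\end{proof}

For $\alpha=0$ and $g_{(i,l)}=\gamma_l$, the condition in b) is global identifiability, and the condition $\tau<0$ is \eqref{old}. Both criteria of \cite{sui} are therefore the untrimmed case of Theorem 1. For equal weights and $\alpha=q/N$, the theorem says that $q$ faults can be tolerated exactly when every two states are separated by at least $2q+1$ streams.

We now compare error probabilities with those of an arbitrary rule.

\begin{assumption}[Independent streams]
The healthy streams are mutually independent. All model densities are positive, and $D_{\rm KL}(\ell_v(\cdot|\theta)\|\ell_v(\cdot|\theta'))\le D<\infty$ for all $v,\theta,\theta'$.
\end{assumption}

Let $\mathcal Q$ be any nonempty set of integers in $[0,N/2)$, the fault counts of interest. From now on we use equal weights and
\begin{equation}\label{par}
\begin{gathered}
\mathcal A=\{b/N:b\in\mathcal Q\},\\
R_t=R=2N(D+1),\qquad\eta_t=NR .
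\end{gathered}
\end{equation}
Then $\delta=1/N$, and Lemma 2 applies with $t_0=0$. The next lemma shows that the rate limit costs at most a factor of two, arbitrarily far into the tail.

\begin{lemma}
Let Assumption 4 hold, let $\theta$ be true, and let $S$ be a set of healthy streams. For each pair $(\theta',\theta)$, each $t$ and each real $a$,
\begin{equation*}
\PP\Big(\sum_{v\in S}y^*_{v,t}\ge a\Big)\le2\,\PP\Big(\sum_{v\in S}\Lambda_{v,t}\ge a\Big).
\end{equation*}
\end{lemma}
\begin{proof}
First consider one stream. We have $\EE\Lambda_j^+\le\EE e^{\Lambda_j}=1$ and $\EE\Lambda_j\ge-jD$, so $\EE\Lambda_j^-\le1+jD$. Markov's inequality gives $\PP(\Lambda_j<-Rj)\le1/(2N)$ for $j\ge1$, and this is trivial for $j=0$.

We argue as for Ottaviani's inequality. Let $\sigma$ be the first $k\in\{0,\dots,t\}$ with $\Lambda_k-R(t-k)\ge a$. The event $\{\sigma=k\}$ is independent of $\{\Lambda_t-\Lambda_k\ge-R(t-k)\}$, and together they imply $\Lambda_t\ge a$. Summing over $k$,
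\begin{equation*}
\PP(\Lambda_t\ge a)\ge\Big(1-\frac1{2N}\Big)\PP(y_t^*\ge a).
\end{equation*}
This holds for every $a$. By independence, we may condition on the other streams and replace the summands $y^*_{v,t}$ by $\Lambda_{v,t}$ one at a time. The total factor is at most $(1-1/(2N))^{-N}\le2$.
\end{proof}

A \emph{centralized rule} $\hat\mu$ assigns to all signals up to time $t$ a distribution $\hat\mu_t$ on $\Theta$. This includes all deterministic and randomized decisions. Define
\begin{equation*}
\Err_t(\hat\mu;\theta,b)=\sup\EE[1-\hat\mu_t(\theta)],
\end{equation*}
where the supremum is over Circumstance 3 with $\theta^*=\theta$, $|B|\le b$ and independent healthy streams. Choosing the state of largest belief errs with probability at most $2\Err_t$.

Let $\Err_t^\circ\le\Err_t$ be the supremum restricted to \emph{imitation faults}. In these, all streams are independent, and the faulty ones are i.i.d.\ with density $\ell_v(\cdot|\theta')$ for some state $\theta'$. Such faults already occur in Circumstance 2.

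Let $P^t_{S,\theta}$ be the product of the model laws under $\theta$ of the first $t$ signals of the streams in $S$. Call $(\theta,\theta',b,b',S)$ \emph{admissible} if $\theta\ne\theta'$, $b,b'\in\mathcal Q$ and $|S|=N-b-b'$. For a table of targets $r:\Theta\times\mathcal Q\to(0,\infty)$, set
\begin{equation}\label{Gamma}
\Gamma_t(r)=\max\int\min\Big\{\frac{dP^t_{S,\theta}}{r(\theta,b)},\frac{dP^t_{S,\theta'}}{r(\theta',b')}\Big\},
\end{equation}
with the maximum over admissible tuples.

\begin{theorem}
Under Assumptions 1 and 4 and with the parameters \eqref{par}, there is a constant $C$, depending only on $A,p,m,D$, such that the following holds for all $t\ge1$ and all targets $r$.

a) Every centralized rule $\hat\mu$ satisfies
\begin{equation*}
\max_{\theta\in\Theta,\,b\in\mathcal Q}\frac{\Err^\circ_t(\hat\mu;\theta,b)}{r(\theta,b)}\ge\frac12\Gamma_t(r).
\end{equation*}

b) With offsets $c_t(\theta,b/N)=-\log r(\theta,b)$, every agent $i$ satisfies
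\begin{equation*}
\max_{\theta\in\Theta,\,b\in\mathcal Q}\frac{\Err_t(\mu_i;\theta,b)}{r(\theta,b)}\le C\,\Gamma_t(r).
\end{equation*}

In particular, for every centralized rule $\hat\mu$ whose errors $\Err_t^\circ$ are positive, there are deterministic offsets such that
\begin{equation}\label{dom}
\Err_t(\mu_i;\theta,b)\le2C\,\Err_t^\circ(\hat\mu;\theta,b)
\end{equation}
for all $i$, $t\ge1$, $\theta\in\Theta$ and $b\in\mathcal Q$.
\end{theorem}
\begin{proof}
We abbreviate $r=r(\theta,b)$ and $r'=r(\theta',b')$ inside integrals and ratios.

a) Take a tuple attaining \eqref{Gamma}, and split $\mathcal S\setminus S$ into sets $B,B'$ of sizes $b,b'$. Under $\PP_1$, the state is $\theta$ and $B$ imitates $\theta'$. Under $\PP_2$, the state is $\theta'$ and $B'$ imitates $\theta$. These product laws have the same factors outside $S$. Since $1-\hat\mu_t(\theta')\ge\hat\mu_t(\theta)$,
\begin{align*}
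&\frac{\EE_1[1-\hat\mu_t(\theta)]}{r}+\frac{\EE_2[1-\hat\mu_t(\theta')]}{r'}\\
&\qquad\ge\int\min\Big\{\frac{d\PP_1}{r},\frac{d\PP_2}{r'}\Big\}=\Gamma_t .
\end{align*}
One of the two terms is at least $\Gamma_t/2$.

b) Fix the true state $\theta$, a count $b\in\mathcal Q$ and a fault set $B$. Healthy streams may be declared faulty, so assume $|B|=b$. Fix $\theta'\ne\theta$ and write $y_t=y_t(\theta',\theta)$. Bound the minimum in $M_{i,t}(\theta',\theta)$ by its term at level $b/N$, and use $y_t(\theta,\theta')=-y_t$ in $M_{i,t}(\theta,\theta')$. Lemma 2 and \eqref{T} give, with $C_1=2C_0N^2R$,
\begin{equation*}
\nu_{i,t}(\theta',\theta)\le C_1+\max_{b'\in\mathcal Q}\Big\{NT_{\frac bN,\frac{b'}N}(y_t)+\log\frac r{r'}\Big\}.
\end{equation*}
The first term in braces is the sum of the entries of $y_t$ of ranks $b'+1,\dots,N-b$, in increasing order. For $k\le N-b$, the $k$th smallest entry is at most the $k$th smallest healthy entry. Together with \eqref{ystar}, this yields
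\begin{equation}\label{order}
NT_{\frac bN,\frac{b'}N}(y_t)\le\max_{\substack{S\cap B=\emptyset\\|S|=N-b-b'}}\ \sum_{v\in S}y^*_{v,t}.
\end{equation}
No faulty signal appears on the right. By Lemma 3,
\begin{equation}\label{union}
1-\mu_{i,t}(\theta)\le e^{C_1}\!\sum_{\theta',b',S}\min\Big\{1,\frac r{r'}e^{\sum_{v\in S}y^*_{v,t}}\Big\}.
\end{equation}
There are at most $m2^N$ terms, since $S$ determines $b'$. We have $\min\{1,e^x\}=\int_{-\infty}^0\mathbf 1\{x\ge a\}e^a\,da$. Hence Lemma 4 bounds the expectation of each term by
\begin{align*}
&2\,\EE\min\Big\{1,\frac r{r'}e^{\sum_{v\in S}\Lambda_{v,t}}\Big\}\\
&\qquad=2r\int\min\Big\{\frac{dP^t_{S,\theta}}r,\frac{dP^t_{S,\theta'}}{r'}\Big\}\le2r\,\Gamma_t .
\end{align*}
This proves b) with $C=m2^{N+1}e^{C_1}$.

For \eqref{dom}, take the targets $\Err_t^\circ(\hat\mu;\theta,b)$ at time $t$. Then a) gives $\Gamma_t\le2$, and b) applies. The offsets do not enter Steps 1 and 2, so they can be chosen separately for each $t$.
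\end{proof}

In \eqref{dom} the agents face arbitrary faults and do not know $b$, while the competitor sees all the data and is tested only against imitation. The positivity condition excludes only rules that, at some time, name a fixed state for almost all data. The factor cannot in general be replaced by $1+o(1)$, even for $\mathcal Q=\{0\}$, by the lower bound of \cite{car}.

Explicit offsets suffice to attain all achievable exponents. Call $E:\Theta\times\mathcal Q\to[0,\infty)$ \emph{achievable} if some centralized rule has $\Err_t(\hat\mu;\theta,b)\le e^{-tE(\theta,b)+o(t)}$ for all $\theta,b$. For $\lambda\in[0,1]$ let
\begin{equation*}
\psi_S^{\theta,\theta'}(\lambda)=-\sum_{v\in S}\log\int\ell_v(s|\theta)^{1-\lambda}\ell_v(s|\theta')^\lambda\,ds .
\end{equation*}

\begin{theorem}
Assume the setting of Theorem 2.

a) The table $E$ is achievable if and only if, for every admissible tuple,
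\begin{equation}\label{region}
\max_{0\le\lambda\le1}\big\{\psi_S^{\theta,\theta'}(\lambda)-(1-\lambda)E(\theta,b)-\lambda E(\theta',b')\big\}\ge0 .
\end{equation}
In that case the offsets $c_t(\theta,b/N)=tE(\theta,b)$ give $\Err_t(\mu_i;\theta,b)\le Ce^{-tE(\theta,b)}$ for all $i,t,\theta,b$.

b) Let $\mathcal Q=\{q\}$, and let every two states be separated by at least $2q+1$ streams. Put
\begin{equation*}
E_q^*=\min_{\theta\ne\theta'}\ \min_{|S|=N-2q}\ \max_{0\le\lambda\le1}\psi_S^{\theta,\theta'}(\lambda)>0 .
\end{equation*}
With zero offsets, every agent satisfies
\begin{equation*}
\max_\theta\Err_t(\mu_i;\theta,q)\asymp\inf_{\hat\mu}\max_\theta\Err_t(\hat\mu;\theta,q)\asymp\frac{e^{-tE_q^*}}{\sqrt t},
\end{equation*}
where $\asymp$ means equality up to positive factors bounded above and below independently of $t$.
\end{theorem}
\begin{proof}
Take $r=e^{-tE}$ and an admissible tuple. Let $I_t$ be its integral in \eqref{Gamma}, let $\phi$ be the function maximized in \eqref{region}, and let $\lambda$ be a maximizer. Set
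\begin{equation*}
W_t=\sum_{v\in S}\Lambda_{v,t}(\theta',\theta)+t\big(E(\theta',b')-E(\theta,b)\big).
\end{equation*}
Under $\tilde\PP$, let the signals be independent with densities proportional to $\ell_v(\cdot|\theta)^{1-\lambda}\ell_v(\cdot|\theta')^\lambda$. A change of measure gives
\begin{equation}\label{tilt}
I_t=e^{-t\phi(\lambda)}\,\tilde\EE\min\{e^{-\lambda W_t},e^{(1-\lambda)W_t}\}.
\end{equation}
Under $\tilde\PP$, $W_t$ is a random walk with drift $-\phi'(\lambda)$. At an endpoint the derivative is one-sided, and it is finite by Assumption 4.

a) The expectation in \eqref{tilt} is at most $1$. So \eqref{region} implies $\Gamma_t\le1$, and Theorem 2b) gives the bound.

Conversely, the drift is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case, for every $\epsilon>0$, the law of large numbers shows that the minimum in \eqref{tilt} exceeds $e^{-\epsilon t}$ with probability tending to one. Hence $I_t=e^{-t\phi(\lambda)+o(t)}$. If \eqref{region} fails, $\Gamma_t$ grows exponentially, and Theorem 2a) shows that $E$ is not achievable.

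b) Take $E=0$, so that $r=1$. By Theorem 2, both errors are of order $\Gamma_t(1)$. Every admissible $S$ contains a separating stream. Thus $\phi=\psi_S^{\theta,\theta'}$ is positive on $(0,1)$ and zero at the endpoints, and $\lambda$ is interior. Under $\tilde\PP$, $W_1$ has mean zero, positive variance, and an exponential moment near the origin.

We finish by the classical argument behind \cite{br}. The Berry--Esseen theorem bounds the distance between the distribution function of $W_t$ and its normal approximation by $O(t^{-1/2})$. So every unit interval has probability $O(t^{-1/2})$, uniformly. Also, for a large enough fixed $h$, the interval $[0,h]$ has probability at least $t^{-1/2}$ for all large $t$. The minimum in \eqref{tilt} decays exponentially in $|W_t|$ and is bounded below on $[0,h]$. Therefore $I_t\asymp t^{-1/2}e^{-t\phi(\lambda)}$. Maximizing over the finitely many tuples completes the proof.
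\end{proof}

Some cases of the exponents are known: two states with identical sensors \cite{rym}, the worst-case exponent for two states \cite{rm}, and the fault-free region \cite{tun}.

Finally, we treat two situations emphasized in \cite{sui}: an entire view may be misleading, and even the healthy models may be inexact.

\emph{Faulty views.} Here $b$ counts faulty views, $\mathcal Q\subset[0,p/2)$, and an admissible $S$ is a union of $p-b-b'$ views. The separation condition counts views that contain a separating stream. Step 2 is replaced by
\begin{equation*}
\zeta^l_{i,t}=\sum_ja_{ij}\zeta^l_{j,t-1}+\frac{y_{(i,l),t}-y_{(i,l),t-1}}{\pi_i}.
\end{equation*}
In Step 3, $Nz_{i,t}^{b/N}$ is replaced by $\frac12\sum_l\zeta^l_{i,t}$ minus the sum of the $b$ largest $\zeta^l_{i,t}$.

\emph{Inexact models.} Here the healthy streams are independent and i.i.d.\ in time, with unknown laws in given classes $\mathcal P_v(\theta^*)$. Assume that for each $v$ and each two states there is a least favorable pair $P\in\mathcal P_v(\theta)$, $P'\in\mathcal P_v(\theta')$ with both divergences at most $D$. This means that a real-valued version $L$ of $\log(dP'/dP)$ is stochastically largest over $\mathcal P_v(\theta)$ under $P$, and stochastically smallest over $\mathcal P_v(\theta')$ under $P'$. Such pairs exist for Huber's contamination classes \cite{hub}, and for Gaussian laws of fixed variance with means in compact intervals. For these two states, $P$ and $P'$ replace the model laws in Step 1, in imitation faults, and in $\mathcal D$, $\Gamma_t$ and $\psi$.

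\begin{theorem}
Theorems 2 and 3 hold for faulty views and for inexact models.
\end{theorem}
\begin{proof}
In both settings the two scenarios in the proof of Theorem 2a) are permitted, with $B,B'$ unions of views in the first. Theorem 3 follows from Theorem 2 by a computation on one pair of laws at a time. It remains to check Theorem 2b).

For faulty views, Lemma 1 shows that $\zeta^l_{i,t}$ is within $\kappa R/\min_j\pi_j$ of the view total $\sum_jy_{(j,l),t}$, for all signals. This replaces Lemma 2. Ranking the $p$ view totals gives \eqref{order} and \eqref{union}, with $S$ a union of healthy views and $C_1=2p\kappa R/\min_j\pi_j$. The rest is unchanged.

For inexact models, \eqref{union} holds pathwise as before. By \eqref{ystar}, each of its terms is a nondecreasing function of the independent variables $L_{v,k}(\theta',\theta)$, $v\in S$, $k\le t$. Its expectation is therefore largest when each such stream has the least favorable law $P$. Lemma 4 applies under those laws and gives the same bound.
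\end{proof}

\section{Numerical examples}

The values below are computed from the formulas of Section III; no simulation is involved.

\subsection{Learning with a misleading signal}

\begin{example}
Let $n=p=3$, with independent streams. Every stream has the model $\mathcal N(0,1)$ under $\theta_1$ and $\mathcal N(1,1)$ under $\theta_2$. Suppose that $\theta_1$ is true and one stream $v$ has mean $5$. The left side of \eqref{old} equals $5w_v-1/2$. For any $A$ and $\gamma$, some stream has $w_v\ge1/9$. A fault in that stream makes all agents using the rule of \cite{sui} converge to $\theta_2$, although eight of the nine streams are correct.

Here $\psi_S(\lambda)=|S|\lambda(1-\lambda)/2$, so $E_q^*=(9-2q)/8$. With $q=1$, the trimmed rule has worst-case error of order $t^{-1/2}e^{-7t/8}$. With $q=4$, it tolerates four arbitrary streams, with error of order $t^{-1/2}e^{-t/8}$. Neither order can be improved.
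\end{example}

\subsection{Learning with an unknown number of faults}

\begin{example}
Take two states and three independent Gaussian shift streams with divergences $1$, $8$ and $40$. Then $\psi_S(\lambda)=\lambda(1-\lambda)D_S$, where $D_S$ is the sum of the divergences in $S$. Let $\mathcal Q=\{0,1\}$ and $E(\theta,b)=E_b>0$. Condition \eqref{region} becomes $\sqrt{E_b}+\sqrt{E_{b'}}\le\sqrt{D_S}$, that is,
\begin{equation*}
E_1\le\tfrac14,\qquad\sqrt{E_0}+\sqrt{E_1}\le3,\qquad E_0\le\tfrac{49}4 .
\end{equation*}
A majority vote of the three likelihood-ratio tests attains $(E_0,E_1)=(9/4,1/4)$. The two-level rule attains $(25/4,1/4)$. It keeps the best possible exponent under a fault and has the largest fault-free exponent compatible with it.
\end{example}

\section{Conclusion and future work}

Trimming accumulated evidence extends the convergence conditions of multiview social learning to arbitrarily corrupted signals, up to the limit that binds a fusion center. For independent streams, the resulting family of rules matches every centralized rule within a constant factor, under the original connectivity assumption.

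Three questions remain. Our constant is exponential in the network parameters and has not been optimized, and its best value under faults is unknown. Theorems 2--4 use independence, a bound on the divergences, and each agent's knowledge of its own centrality, whereas Theorem 1 needs none of these; it would be useful to weaken them. Finally, we do not know whether a constant-factor comparison survives when agents can also falsify their messages.

\begin{thebibliography}{99}
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol. 76, 2012.
\bibitem{lal} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ned} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
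\bibitem{sui} D. Sui, W. Cao, S. Vlaski, C. Guan, and S. Leng, ``Non-Bayesian social learning with multiview observations,'' arXiv:2407.20770, 2024.
\bibitem{nte} K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, ``Social learning under inferential attacks,'' in \emph{Proc. ICASSP}, 2021.
\bibitem{su} L. Su and N. H. Vaidya, ``Defending non-Bayesian learning against adversarial attacks,'' arXiv:1606.08883, 2016.
\bibitem{mit} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience,'' arXiv:1907.03588, 2019.
\bibitem{chen} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed estimation: Sensor attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{mo} Y. Mo, J. P. Hespanha, and B. Sinopoli, ``Resilient detection in the presence of integrity attacks,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
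\bibitem{rym} X. Ren, J. Yan, and Y. Mo, ``Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{rm} X. Ren and Y. Mo, ``Secure detection: Performance metric and sensor deployment strategy,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{car} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{gjn} A. Goldenshluger, A. Juditsky, and A. Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Statist.}, vol. 9, 2015.
\bibitem{zhu} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{lee} J. Lee, C. Tepedelenlioglu, and A. Spanias, ``Consensus-based distributed quantile estimation in sensor networks,'' arXiv:1805.00154, 2018.
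\bibitem{yu} S. Yu, Y. Chen, and S. Kar, ``Dynamic median consensus over random networks,'' arXiv:2110.05317, 2021.
\bibitem{van} A. Van Elst, I. Colin, and S. Cl\'emen\c{c}on, ``Robust distributed estimation: Extending gossip algorithms to ranking and trimmed means,'' arXiv:2505.17836, 2025.
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, vol. 2, 2000.
\bibitem{stein} W. E. Stein and P. J. Mizzi, ``The harmonic consistency index for the analytic hierarchy process,'' \emph{Eur. J. Oper. Res.}, vol. 177, 2007.
\bibitem{atk} G. Atkinson, ``Recurrence of co-cycles and random walks,'' \emph{J. London Math. Soc.} (2), vol. 13, 1976.
\bibitem{br} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol. 31, 1960.
\bibitem{tun} E. Tuncel, ``On error exponents in hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
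\bibitem{hub} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\end{thebibliography}

\end{document}
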